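# Pruning Can Destroy Liftability: A Dichotomy for Two-Level Coarse-to-Fine Inference in Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse-to-fine probabilistic inference (CFPI) tries to save work by turning atoms that a coarse model finds nearly certain into evidence. We show that this step can make a trivial inference problem intractable. We study stochastic block models with type-dependent class priors, in which every marginal has a closed form. For one round of pruning, on inputs where no marginal lies exactly on a threshold, we prove a dichotomy. For each fixed model and threshold, exact inference after pruning takes polynomial time if a geometric condition holds, and is #P-hard otherwise. Hardness already occurs with one unary predicate, one binary predicate and threshold 0.01. For every rational threshold, we also give a fixed model in which CFPI's output is NP-hard to approximate within any additive constant below 1/4. Both lower bounds hold when the coarse weights have no error. Allowing a constant margin at the threshold restores polynomial time for one round of pruning in every block model.

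## Introduction

Lifted inference exploits the symmetries of a first-order probabilistic model to avoid grounding it. Kiddon and Domingos (2011) proposed to accelerate it with a type hierarchy. Their CFPI framework computes marginals with coarse types, fixes each atom whose marginal is within $\gamma$ of 0 or 1, refines the types, and runs inference again. Their Theorem 1 bounds the resulting error in terms of $\gamma$, the error in the coarse weights, and the error $\delta$ of the inference routine. They note that an exact routine gives $\delta=0$, and suggest combining CFPI with lifted algorithms other than belief propagation.

It is natural to want a running-time guarantee to accompany the error bound. The weakest useful one would say that a tractable model remains tractable after pruning. In this paper we show that even this is false, and we determine when it fails for two-level CFPI on stochastic block models. Pruning binary atoms creates evidence, and thresholding a smooth function of two objects can give that evidence enough structure to encode hard counting problems.

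Two-variable models admit polynomial-time inference (Van den Broeck 2011). Object-specific soft unary evidence can also be handled (Bui, Huynh, and de Salvo Braz 2012), whereas arbitrary binary evidence is #P-hard (Van den Broeck and Davis 2012). Binary evidence is tractable when it has bounded Boolean rank (Van den Broeck and Darwiche 2013) or bounded treewidth (Kůla et al. 2025). One linear order is tractable (Tóth and Kuželka 2023), but two can be hard (Kuang et al. 2025). Liu and Meng (2026) prove #P-completeness results for exact counting on monotone and unit interval graphs, whose staircase shape resembles the evidence in our simplest example.

These lower bounds choose the evidence, the sentence, or the quantity to be counted. CFPI leaves none of these choices open, because the same fixed link probabilities determine both which atoms are pruned and how pruned atoms couple the objects. Our reduction works for every block model outside the tractable case, whatever interactions it happens to produce.

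After some background, we describe the geometry of pruning and state the dichotomy and the inapproximability result. We then give a repair and work through a link prediction example.

## Background

A *typed Markov logic network* (MLN) is a set of weighted clauses whose variables range over types of objects. The probability of a world is proportional to the exponential of the total weight of its true ground clauses. Given a two-level hierarchy and a threshold $\gamma\in(0,1/2)$, CFPI does the following.

1. It computes all marginals using the coarse weights.
2. It forms evidence $\mathbf E$ by setting atoms with marginal at most $\gamma$ to false, and atoms with marginal at least $1-\gamma$ to true.
3. It computes the remaining marginals given $\mathbf E$, using the fine weights.

Our upper bounds use a standard dynamic program, as in Tóth and Kuželka (2023). Suppose that $n$ ordered objects each have one of $L$ known labels and one of $q$ unknown classes. Unary factors are arbitrary, but the factor between $x<y$ depends only on their labels and classes. Then the partition function takes $n^{O(qL)}$ arithmetic operations. We scan the objects in order, storing the total weight of each vector of (label, class) counts.

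We use two published hardness results. Counting proper $\ell$-colorings is #P-hard for each fixed $\ell\ge3$ (see Dyer and Greenhill 2000). Independent set on $T$-vertex graphs of maximum degree three is NP-hard, and has no $2^{o(T)}$-time algorithm under the Exponential Time Hypothesis, or ETH (Johnson and Szegedy 1999; Impagliazzo, Paturi, and Zane 2001). Our #P-hardness results use polynomial-time Turing reductions.

## Representation

**Definition 1** A *block MLN* $\mathbf B$ has $u$ unary predicates, and binary predicates $R_1,\dots,R_r$ on ordered pairs of distinct objects. The *class* $a_x\in\{0,1\}^u$ of object $x$ lists the values of its unary atoms. Let $q=2^u$. Each $R_j$ has a nonconstant $q\times q$ matrix $B_j$ with rational entries in $(0,1)$. A *prior* is a strictly positive probability vector on the classes. Given priors $p_x$, the classes $a_x\sim p_x$ are independent. Given the classes, each $R_j(x,y)$ is independently true with probability $B_j(a_x,a_y)$.

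This is a stochastic block model (Holland, Laskey, and Leinhardt 1983). Taking logarithms expresses it as a two-variable typed MLN in which only the one-variable clauses depend on types. Without pruning, each marginal takes a constant number of operations. For example, $P(R_j(x,y))=p_x^\top B_jp_y$.

**Definition 2** Fix $\mathbf B$ and a rational $\gamma\in(0,1/2)$. An instance of $\mathrm{CFPI}(\mathbf B,\gamma)$ lists $n$ objects, a two-level type hierarchy, a rational prior for each type, and a query atom that is not pruned. We write $p_x$ for the coarse prior of $x$ and $\lambda_x$ for its fine prior. Instances must be *tie-free*: no coarse marginal equals $\gamma$ or $1-\gamma$. The task is to compute the marginal of the query given $\mathbf E$, under the fine priors. An instance has *zero weight error* if $\lambda_x=p_x$ for all $x$.

Below, $\mathbf 1$ is the all-ones matrix, and products and quotients of factor matrices are entrywise.

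**Definition 3** Each $R_j$ contributes four pairs $(C,F)$ of a *test* and a *factor*:
$$(B_j-\gamma\mathbf 1,\ \mathbf 1-B_j),\qquad ((1-\gamma)\mathbf 1-B_j,\ B_j),$$
and their transposes. Group proportional tests together and choose a representative $C$ of each group. Its *jump* $J_C$ is the product of the factors of its positive multiples, divided by the product of the factors of its negative multiples.

Let $A(p)$ be the set of classes consistent with the pruned unary atoms of an object with coarse prior $p$. Summing out the unpruned links gives
$$P(\mathbf E)=\sum_{(a_x):\,a_x\in A(p_x)}\ \prod_x\lambda_x(a_x)\prod_{x<y}W(p_x,p_y)(a_x,a_y).\tag{1}$$
In the absence of ties,
$$W(p,p')=\prod_{(C,F):\,p^\top Cp'<0}F\;=\;W_0\prod_{\text{representatives }C:\ p^\top Cp'<0}J_C\tag{2}$$
for a fixed positive matrix $W_0$. Note that $W(p',p)=W(p,p')^\top$.

**Definition 4** Delete from the simplex of priors the hyperplanes on which a unary marginal equals $\gamma$ or $1-\gamma$. Also delete $\{p:p^\top c=0\}$ for every nonzero column $c$ of a test. The remaining open polytopes are the *cells*. The set $A(p)$ is constant on a cell $X$, and we denote it by $A(X)$.

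A *wall* is a triple $(X,X',C)$ of two cells and a representative such that $p^\top Cp'$ has a zero on $X\times X'$, and $J_C$ restricted to $A(X)\times A(X')$ has rank greater than one. The wall *vanishes* at those zeros. A *cut* of the wall is a nonempty set $\{p\in X:p^\top Cp'=0\}$ with $p'\in X'$.

Thus a cut is a place where moving one object's prior changes its coupling to another object. Transposition gives each wall a reverse wall from $X'$ to $X$. For $p$ in a cell, $p^\top C$ and $Cp$ are nonzero. In particular, the test of a wall has rank at least two.

**Definition 5** The *cut graph* has the cuts as vertices. It joins $H$ and $H'$ when some wall vanishes on all of $H\times H'$. The pair $(\mathbf B,\gamma)$ is *tame* if both of the following hold:

- **(T1)** Any two cuts are equal or disjoint.
- **(T2)** The connected components of the cut graph have bounded size.

## Inference After Pruning

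**Theorem 1** *Fix a block MLN $\mathbf B$ and a rational $\gamma\in(0,1/2)$. If $(\mathbf B,\gamma)$ is tame, then $\mathrm{CFPI}(\mathbf B,\gamma)$ is solvable in polynomial time. Otherwise it is #P-hard, even with zero weight error.*

The proofs appear in the appendix. In the tame case, the objects can be labeled and sorted so that the dynamic program applies. Otherwise we find many priors near which the coupling between two objects depends on which has been displaced further. Adding objects near these priors then acts like multiplying noncommuting operators, and we assemble the operators into a circuit that counts colorings.

Tameness is restrictive, and in small models it can depend on whether the link probabilities are symmetric.

**Corollary 1** *If the test of some wall has rank at least three, then $\mathrm{CFPI}(\mathbf B,\gamma)$ is #P-hard. If $u=r=1$ and all entries of $B=B_1$ are below $1-\gamma$, then:*

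*(a) The problem is solvable in polynomial time when $B$ is symmetric.*

*(b) It is #P-hard when $B$ is not symmetric, both $B-\gamma\mathbf 1$ and $\mathbf 1-B$ are invertible, and $p^\top Bp-\gamma$ takes both signs on the priors $p=(1-s,s)$ with $\gamma<s<1-\gamma$.*

Theorem 1 concerns exact inference. In a larger fixed model, an approximate routine does not escape the problem.

**Theorem 2** *For every rational $\gamma\in(0,1/2)$, there is a block MLN $\mathbf B$ with 15 unary predicates and one binary predicate for which the following holds. For every fixed $\delta<1/4$, approximating $\mathrm{CFPI}(\mathbf B,\gamma)$ within additive error $\delta$ is NP-hard. Under ETH it cannot be done in time $2^{o(T)}$ times a polynomial in the input size, where $T$ is the number of coarse types. This holds with zero weight error, and for queries whose marginal without pruning is exactly $1/2$.*

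Using coarse types as labels solves every instance in $n^{O(T)}$ operations, so the ETH bound is tight up to a factor of $\log n$ in the exponent. Theorem 2 also limits the error bound of Kiddon and Domingos. Unless P = NP, no polynomial-time routine can guarantee a constant $\delta<1/4$ on the problems that CFPI passes to it, although $\delta=0$ is immediate on the original problem.

## Pruning with a Margin

The lower bounds use atoms whose marginals are close to the threshold. An *$\epsilon$-margin rule* is a pruning rule that outputs a subset of CFPI's evidence, including every atom with coarse marginal at most $\gamma-\epsilon$ or at least $1-\gamma+\epsilon$. The union bound behind CFPI's error analysis still applies to such a rule.

**Proposition 1** *For every block MLN and rational $\epsilon\in(0,\gamma)$, there is an $\epsilon$-margin rule for one round of pruning after which exact inference takes $n^{O(\epsilon^{-q})}$ arithmetic operations. For the model of Theorem 2, under ETH, no family of $\epsilon$-margin rules permits inference within a fixed error $\delta<1/4$ in time $2^{o(\epsilon^{-1/14})}$ times a polynomial in the input size.*

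A constant margin therefore suffices, and exponential dependence on a power of $1/\epsilon$ is necessary under ETH.

## Example: Link Prediction

Take predicates $\mathtt{Prof}(x)$ and $\mathtt{Advises}(x,y)$. Let a link have probability $0.05$ if $x$ is a professor and $y$ is not, and probability $0.001$ otherwise. Write $s_x$ for the coarse probability of $\mathtt{Prof}(x)$. CFPI prunes $\mathtt{Advises}(x,y)$ exactly when
$$s_x(1-s_y)\le\tau,\qquad \tau=\frac{\gamma-0.001}{0.049}.$$
The cuts are points, and the edges of the cut graph join $s$ to $1-\tau/s$.

If $\gamma>0.01325$, then $\tau>1/4$. The map $s\mapsto1-\tau/s$ is injective and decreases $s$ by at least $2\sqrt\tau-1>0$. The components are therefore bounded, and inference takes polynomial time.

If $0.002\le\gamma<0.01325$, Corollary 1(b) applies and inference is #P-hard. This range includes the threshold $0.01$ used in the experiments of Kiddon and Domingos. A remark in the appendix shows that a rescaled version remains hard when pruning causes only exponentially small error.

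## Conclusion and Future Work

We classified the complexity of exact two-level CFPI on block models with tie-free inputs. We also showed that pruning can make approximate inference hard, and that a constant margin removes the obstruction. The lower bounds concern accurate inference in the pruned model, so they do not contradict the speedups observed with belief propagation. Our upper bounds cover one pruning round and conditionally independent links. Open problems include extending them to several rounds and to general two-variable MLNs, and deciding (T2) from a description of the model.

## Appendix: Proofs of Theorems

Constants may depend on $\mathbf B$ and $\gamma$.

### Proof of Theorem 1: The Structure of Cuts

**Lemma 1** *Assume (T1). Then every wall has a test of rank two. Moreover, there are finitely many* charts*, each a linear-fractional map $\alpha$ with rational coefficients from a cell onto a bounded open interval, with these properties.*

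*(i) For each wall $(X,X',C)$, the sign of $p^\top Cp'$ is that of a polynomial in $\alpha(p)$ and $\alpha'(p')$, for one chart of each cell. The wall vanishes exactly when $\alpha'(p')=\phi(\alpha(p))$, where $\phi$ is a Möbius map with rational coefficients, restricted to a finite union of open intervals with rational endpoints.*

*(ii) Call a value in a chart* live *if it lies in the domain of such a map. Each prior has a live value in at most one chart.*

*Consequently the cuts correspond to the live values, and the cut graph joins $s$ to $\phi(s)$.*

*Proof.* Let a wall vanish at $(p,p')$. The points $y\in X'$ with $p^\top Cy=0$ span a linear hyperplane, whose image under $C$ has dimension $\operatorname{rank}C-1$. If this is at least two, two such points have independent images. They define distinct cuts through $p$, contradicting (T1). So the rank is two.

Create one chart for each pair $(X,V)$, where $V$ is the column space of the test of a wall leaving $X$. By changing the signs of two independent columns, we obtain a basis $c,c'$ of $V$ that is positive on $X$. Set
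$$\alpha(p)=\frac{p^\top c}{p^\top(c+c')}.$$
Its range is an open interval $I\subseteq(0,1)$. The endpoints are rational because $X$ is a rational polytope.

Expand $C$ in the chosen bases of its column and row spaces. This shows that $p^\top Cp'$ is a positive multiple of $(\alpha,1-\alpha)M(\alpha',1-\alpha')^\top$ for an invertible rational matrix $M$. Statement (i) follows, with $\operatorname{dom}\phi=I\cap\phi^{-1}(I')$. Reverse walls have inverse maps, and distinct walls between the same charts have distinct maps.

Suppose $p$ is live in charts with spaces $V\ne V'$. Then so are all nearby priors. Since $\dim(V\cap V')\le1$, a generic nearby prior is orthogonal to different lines in $V$ and $V'$. It therefore lies on two distinct cuts, contradicting (T1). $\square$

### Proof of Theorem 1: The Tame Case

Let $S$ consist of the endpoints of the domains of the wall maps, closed under those maps. By (T2), $S$ is finite. It divides the chart intervals into finitely many open *pieces*. Since $S$ is closed under each map and its inverse, a wall map is either undefined on a piece or carries it onto a piece.

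The compositions that return a piece to itself form a group of homeomorphisms of an interval, all of whose orbits are finite. An increasing element must be the identity. Hence there is at most one other element, which is decreasing and has one fixed point. Add these fixed points and their orbits to $S$. For the resulting pieces, all the groups are trivial.

Choose one piece from each orbit of pieces. Define the *time* $t(s)$ of a value $s$ as its unique image in the chosen piece. Consider a wall on a product of two pieces. Either it never vanishes there, or both pieces are live and it vanishes exactly when $t(s)=t(s')$. By connectedness, its sign is determined by the two pieces and the order of the times.

Now take a tie-free instance. A small rational perturbation of the coarse priors preserves $\mathbf E$ and avoids any fixed finite set of hyperplanes. We may thus assume that every coarse prior lies in a cell and has no chart value in $S$. The elements of $S$ are fixed algebraic numbers, so comparisons with them take polynomial time.

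Label each object by its cell and its piece in each chart of that cell. Give it the time of its unique live value, or time 0 if it has none. Sort the objects by time. For $x<y$, the sign of every wall at $(p_x,p_y)$ is now determined by the labels, since equal times on a wall would be a tie.

A representative that does not give a wall for the two cells either has constant sign there, or has a jump of rank one on the allowed classes. In the second case its factor splits into two unary factors, which we absorb into $\lambda_x$ and $\lambda_y$.

The dynamic program therefore evaluates (1) in polynomial time. Setting entries of $\lambda$ to zero gives the joint distribution of any two classes given $\mathbf E$. These distributions determine all unpruned marginals. $\square$

### Proof of Theorem 1: The Hard Case

A *probe* $g=(p_g,d_g,a_g,b_g)$ consists of a rational prior in a cell, a rational direction whose entries sum to zero, and two distinct classes in $A(p_g)$. A family of probes is *regular* if, for every test $C$ and all probes $g,h$ (possibly equal),
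$$p_g^\top Cp_h=0\ \Longrightarrow\ d_g^\top Cp_h\ne0.$$
By transposition, $p_g^\top Cd_h$ is then nonzero too.

A word $w=g_1\cdots g_n$ over a regular family defines an instance in which object $t$ has its own coarse type, with prior $p_{g_t}+\varepsilon^td_{g_t}$. For $g_t=g$ and $g_{t'}=h$, a test evaluates to
$$c_0+c_1\varepsilon^t+c_2\varepsilon^{t'}+c_3\varepsilon^{t+t'},$$
where $c_0=p_g^\top Cp_h$, $c_1=d_g^\top Cp_h$, $c_2=p_g^\top Cd_h$ and $c_3=d_g^\top Cd_h$.

Choose $\varepsilon>0$ sufficiently small, which needs polynomially many bits. The priors then stay in their cells. The sign of the test is that of $c_0$ if $c_0\neq0$. Otherwise it is that of $c_1$ when $t<t'$, and that of $c_2$ when $t>t'$. The instance is thus tie-free, and for $t<t'$ the factor (2) is a matrix $W_{gh}$ depending only on $(g,h)$.

Define the cross-ratios
$$\chi_{gh}(M)=\frac{M(a_g,a_h)M(b_g,b_h)}{M(a_g,b_h)M(b_g,a_h)},\qquad K_{gh}=\chi_{gh}(W_{gh}).$$
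The $K_{gh}$ lie in a fixed finite set $\mathcal K$ of positive rationals. By (2),
$$K_{gh}/K_{hg}=\prod\chi_{gh}(J_C)^{\pm1},\tag{3}$$
where the product is over the walls that vanish at $(p_g,p_h)$ and have $c_1c_2<0$. The *order graph* of the family joins $g$ and $h$ when $K_{gh}\ne K_{hg}$.

**Lemma 2** *If $(\mathbf B,\gamma)$ is not tame, there is a constant $D$ such that, in time polynomial in $N$, one can construct a regular family of $N$ probes whose order graph is connected and has maximum degree at most $D$.*

*Proof.* Call triples $(p,a,b)$ and $(p',a',b')$ *linked* if exactly one wall vanishes at $(p,p')$, and its jump has cross-ratio different from 1 on these classes. It suffices to construct $N$ triples that are connected by links, each of which shares a vanishing wall with at most $D$ others.

To see this, note that $p_g^\top Cp_h=0$ forces the nonzero vector $Cp_h$ to be nonconstant. We can find a sum-zero vector $d$ orthogonal to none of these polynomially many vectors. Then any choice $d_g=\pm d$ is regular. Choose the signs along a spanning tree of links so that $c_1c_2<0$ on each tree edge. By (3), the order graph contains this tree and has degree at most $D$.

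We also need the following observation. *If exactly one wall vanishes at each consecutive pair of a sequence of priors, then classes can be chosen to make consecutive triples linked.* Let $J_i$ be the $i$th jump, restricted to the allowed classes. Choose $a_1,b_1$ to index nonproportional rows of $J_1$. Given such $a_i,b_i$, partition the next set of classes in two ways: by the value of $J_i(a_i,\cdot)/J_i(b_i,\cdot)$, and by proportionality of the rows of $J_{i+1}$. Each partition has at least two blocks, so some pair is separated by both. Take this pair as $a_{i+1},b_{i+1}$. The last step needs only the first partition.

*Case 1: (T1) fails.* There are walls $(X,X_i,C_i)$ vanishing at $(p^*,y_i^*)$, for $i=1,2$, with $C_1y_1^*$ and $C_2y_2^*$ independent. For $(y,y',z)$ near $(y_1^*,y_2^*,p^*)$, let $\pi(y,y',z)$ be the orthogonal projection of $z$ onto
$$\Big\{p:\ \sum_ap(a)=1,\quad p^\top C_1y=p^\top C_2y'=0\Big\}.$$
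The three constraints are independent. Thus $\pi$ is a rational function with rational coefficients, and its values lie in $X$ on a small enough neighborhood.

Choose $y_1,y_2,\ldots$ alternately near $y_1^*$ and $y_2^*$. Between $y_i$ and $y_{i+1}$ insert the projection $x_i$ defined by these two points and a fresh parameter $z_i$. We require that only the intended wall vanish at each consecutive pair, and that no wall vanish at two points three or more places apart. Each requirement says that a rational function of bounded degree is nonzero. We check that none of these functions is identically zero.

Every $p$ near $p^*$ equals $\pi(y,y',p)$ for suitable nearby $y,y'$, because $p^{*\top}C_i$ is nonconstant. Points three or more places apart use disjoint parameters, so they range independently over open sets. No nonzero bilinear form vanishes on such a product.

A consecutive pair ranges over a neighborhood of $(p^*,y_i^*)$ in the zero set of $C_i$. If a test $C'$ vanishes throughout that neighborhood, then $C'y$ is parallel to $C_iy$ on an open set, and hence for all $y$. Since $\operatorname{rank}C_i\ge2$, this makes $C'$ proportional to $C_i$.

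There are $O(N^2)$ requirements. Fix the parameter coordinates one at a time from a rational grid of polynomial size, keeping every numerator a nonzero polynomial. The observation then supplies the classes, and $D=4$.

*Case 2: (T1) holds and (T2) fails.* By Lemma 1, the cut graph has bounded degree. It therefore has arbitrarily long simple paths $s,\psi_1(s),\dots,\psi_L(s)$, where the $\psi_i$ are compositions of wall maps. Increase $s$ to the end of the maximal interval on which all these compositions are defined. Some value on the path tends monotonically to an endpoint $e$ of the domain of a wall map.

Write that value as $e\pm\eta$, and regard $\eta$ as a positive infinitesimal. Over the ordered field $\mathbb Q(\eta)$, we obtain a simple path of the same length through $e\pm\eta$. Its values are nonconstant Möbius functions of $\eta$. Distinct wall maps between the same charts cannot agree at such a value, so the observation applies. There are finitely many triples $(e\pm\eta,a,b)$, so one of them has an infinite component under links. Fix that triple.

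Breadth-first search from it finds $N$ connected triples, whose Möbius functions have coefficients of $O(N)$ bits. Replace $\eta$ by a rational with polynomially many bits that preserves all comparisons among these values, their images under wall maps, and the endpoints. Choose a rational prior on each resulting cut by linear programming. By Lemma 1, a wall vanishes at two of these priors exactly when its map sends one value to the other. The links are therefore preserved, and we may take $D$ to be $q^2$ times the number of walls. $\square$

Fix a homomorphism $\nu:\mathbb Q_{>0}\to\mathbb Z$ that is injective on $\mathcal K$. A suitable integer combination of prime valuations will do. Fix a prime $\ell>2D$ that exceeds all differences of values of $\nu$ on $\mathcal K$. Put $\omega=e^{2\pi i/\ell}$ and $\Theta_{gh}=\nu(K_{gh})\bmod\ell$. For a matrix $M$ indexed by probes, define
$$Z_w(z;M)=\sum_{I\subseteq[n]}\ \prod_{t\in I}z_t\prod_{\substack{t,t'\in I\\t<t'}}M_{g_tg_{t'}}.$$
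The next lemma uses interpolation in the manner of Valiant (1979).

**Lemma 3** *Fix a finite set $\mathcal Z$ of algebraic numbers. With an oracle for instances of $\mathrm{CFPI}(\mathbf B,\gamma)$ having zero weight error, one can compute $Z_w(z;(\omega^{\Theta_{gh}}))$ in polynomial time, for any word $w$ over a regular family and any $z\in\mathcal Z^n$.*

*Proof. Step 1: arbitrary $z$.* Let $p_1,\dots,p_n$ be the priors defined by $w$, with evidence $\mathbf E$. Let $\lambda_t$ be a probability vector supported on $\{a_{g_t},b_{g_t}\}$ and positive on $a_{g_t}$. Use $(1-\theta)p_t+\theta\lambda_t$ as both the coarse and the fine prior. For sufficiently small $\theta>0$, again of polynomial bit length, the evidence is still $\mathbf E$.

By (1), each marginal given $\mathbf E$ is a ratio of polynomials in $\theta$ of degree at most $n$, with denominator positive on $[0,1]$. So $2n+1$ oracle calls determine it, including its value at $\theta=1$.

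At $\theta=1$, divide (1) by the term in which every object has class $a_{g_t}$. The result is $Z_w(z;K)$, where $z_t$ is a computable positive multiple of $\lambda_t(b_{g_t})/\lambda_t(a_{g_t})$. Any nonnegative rational $z$ arises in this way.

An atom of object $t$ that distinguishes $a_{g_t}$ from $b_{g_t}$ is unpruned. Its marginal gives the ratio $Z_w(z|_{z_t=0};K)/Z_w(z;K)$. Telescoping to $Z_w(0;K)=1$ gives $Z_w(z;K)$. Interpolation extends this to all rational $z$, and then to $z$ whose entries are polynomials of polynomial degree in a bounded number of indeterminates.

*Step 2: powers of $K$.* Replace each letter of $w$ by a block of $k$ copies. Give the $j$th copy in block $t$ the value $-\zeta^jy_t$, where $\zeta$ is a primitive $k$th root of unity. Here $y_t$ is an indeterminate shared by all positions with the same pair $(z_t,K_{g_tg_t})$, so there are boundedly many indeterminates.

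The pair factors depend only on the number of copies selected from each block. Since $\prod_j(1-\zeta^jyY)=1-y^kY^k$, only empty and full blocks contribute. The result is
$$Z_w\big(z';(K_{gh}^{k^2})\big),\qquad z'_t=-y_t^kK_{g_tg_t}^{\binom k2}.$$
Compute it by Step 1, treating $\zeta$ as an indeterminate and reducing modulo the $k$th cyclotomic polynomial. Then substitute for each $y_t^k$ to make $z'=z$.

*Step 3: roots of unity.* Group the terms by their product of pair factors:
$$Z_w\big(z;(K_{gh}^{k^2})\big)=\sum_\kappa c_\kappa\kappa^{k^2}.$$
Here $\kappa$ ranges over the $L=n^{O(1)}$ distinct products of at most $\binom n2$ elements of $\mathcal K$. The equations for $k=1,\dots,L$ are nonsingular, because a nonzero real polynomial with $L$ terms has at most $L-1$ positive roots. Solve them and return $\sum_\kappa c_\kappa\omega^{\nu(\kappa)}$. All numbers have polynomial bit length, and this last step takes place in a fixed number field. $\square$

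It remains to count colorings. We use the standard Weyl operators and their Clifford conjugations (see Gottesman 1999). The reachability argument below is an elementary, quantitative form of transitivity results for symplectic transvections (Brown and Humphries 1986).

**Operators.** Given a graph $H$ on $m$ vertices, construct $N=2Dm$ probes. Over $\mathbb F_\ell$, put $\Omega=\Theta-\Theta^\top$ and $[v,v']=v^\top\Omega v'$. The nonzero entries of $\Omega$ are exactly the edges of the order graph. On the complex vector space with basis $\{|s\rangle:s\in\mathbb F_\ell^N\}$, define
$$U^v|s\rangle=\omega^{s^\top\Theta v+v^\top\Theta v/2}\,|s+v\rangle,\qquad \Phi(M)=\sum_s\langle s|M|0\rangle.$$
Exponents are computed in $\mathbb F_\ell$. Direct multiplication gives
$$U^{v'}U^v=\omega^{[v,v']/2}U^{v+v'}.\tag{4}$$
Let $e_g$ be a standard basis vector, and put $U_g=\omega^{-\Theta_{gg}/2}U^{e_g}$. Expanding the product shows that
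$$\Phi\big((1+z_nU_{g_n})\cdots(1+z_1U_{g_1})\big)=Z_w\big(z;(\omega^{\Theta_{gh}})\big).$$

A *gate* is an operator $f(U^{e_g})$, where $f$ belongs to a fixed finite list of polynomials over $\mathbb Q(\omega)$. The list consists of the polynomials used below and depends only on $\ell$. Since $U_g^\ell=1$, each gate can be written as a polynomial in $U_g$ with constant term 1. It then factors into terms $1+zU_g$, with $z$ in a fixed finite set. By Lemma 3, we can evaluate $\Phi$ on any product of gates.

**Moves.** Call $g$ *lit* at $v$ if $[v,e_g]\ne0$. A *move* replaces $v$ by $v+be_g$, for a lit $g$ and $b\ne0$. Moves are reversible. For such a move put
$$G=\sum_{j\in\mathbb F_\ell}\omega^{cj^2}U^{je_g},\qquad c=-\frac{[v,e_g]}{2b}.$$
By (4), both $GU^v$ and $U^{v+be_g}G$ equal $\sum_j\omega^{cj^2+j[v,e_g]/2}U^{v+je_g}$. The eigenvalues of $G$ are nonzero Gauss sums, so $G^{-1}$ exists and is also a polynomial in $U^{e_g}$. Each move is thus realized by conjugation with a gate.

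Any two vectors outside $\ker\Omega$ are joined by at most $4N$ moves, which can be found efficiently. Indeed, changing coordinate $g$ affects only whether the neighbors of $g$ are lit, and each neighbor is unlit for exactly one value of that coordinate. A move at a lit index can therefore light all its neighbors. By connectivity, $N$ moves suffice to light every index. Given two fully lit vectors, make their coordinates agree one at a time, choosing a common value that keeps both fully lit. At most $2D<\ell$ values are forbidden at each step.

In particular, every $v\notin\ker\Omega$ can be reached from a basis vector. Hence the eigenprojector
$$\Pi(v,c)=\frac1\ell\sum_j\omega^{-cj}U^{jv}$$
and its complement $1-\Pi(v,c)$ are each products of $O(N)$ gates.

**Colorings.** Every row of $\Omega$ has at most $D$ nonzero entries, and no column is zero. The supports of a row basis must cover all columns, so $\operatorname{rank}\Omega\ge N/D=2m$. Gaussian elimination gives vectors $v_1,\dots,v_m,v'_1,\dots,v'_m$ with
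$$[v_i,v_j]=[v'_i,v'_j]=0,\qquad [v_i,v'_j]=\begin{cases}1&i=j,\\0&i\ne j.\end{cases}$$
Since $\Phi(1)=1$ and $\sum_c\Pi(v_i,c)=1$, we can choose $c_1,\dots,c_m$ successively so that $\Pi=\prod_i\Pi(v_i,c_i)$ has $\Phi(\Pi)\ne0$. Let
$$Q=\prod_{ij\in E(H)}\big(1-\Pi(v'_i-v'_j,0)\big).$$
Let $f:\mathbb F_\ell^m\to\{0,1\}$ be the indicator of proper colorings of $H$, with Fourier expansion $f(x)=\sum_s\hat f(s)\omega^{s\cdot x}$. By (4), the map $s\mapsto U^{\sum_is_iv'_i}$ is a group homomorphism. Expanding the product therefore gives
$$Q=\sum_s\hat f(s)\,U^{\sum_is_iv'_i}.$$
A term with $s_i\ne0$ shifts the eigenvalue of $U^{v_i}$, so it vanishes between two copies of $\Pi$. Thus
$$\frac{\Phi(\Pi Q\Pi)}{\Phi(\Pi)}=\hat f(0)=\ell^{-m}\cdot\#\{\text{proper $\ell$-colorings of }H\}.$$
Both $\Pi Q\Pi$ and $\Pi$ are products of polynomially many gates. This completes the proof of Theorem 1. $\square$

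**Remark.** In the link prediction example, use link probabilities $5\gamma$ and $\gamma/10$, with $\gamma\le0.01$ part of the input. The probes built for $\gamma=0.01$ give the same evidence for every such $\gamma$. Each $K_{gh}$ is a power of $\rho=(1-\gamma/10)/(1-5\gamma)\ne1$, with exponent independent of $\gamma$. The reduction works with $\nu(\rho^j)=j$, and its bound on the number $n$ of objects does not depend on $\gamma$. So exact inference remains #P-hard when $\gamma\le2^{-n}$. In that case, by the union bound, pruning changes each marginal by at most $n^22^{-n}$.

### Proof of Corollary 1

The first statement follows from Lemma 1 and Theorem 1. For $u=r=1$, cuts are points, so (T1) holds. The tests for the upper threshold are entrywise positive and give no walls. Put $C=B-\gamma\mathbf 1$. If $C$ is symmetric, each cut has at most one neighbor, which proves (a).

In (b), $C$ has entries of both signs and is neither symmetric nor antisymmetric. No other test is proportional to it, so $J_C=\mathbf 1-B$ has rank two. The equation $p^\top Cp'=0$ defines a Möbius map $s'=\phi(s)$ with a fixed point $s^*\in(\gamma,1-\gamma)$. Its inverse is the map of $C^\top$, so $\phi^2$ is not the identity. Moving $s^*$ to infinity makes $\phi$ a real affine map, which shows that it has infinite order.

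For each $L$, the first $L$ iterates of any point close enough to $s^*$ stay in $(\gamma,1-\gamma)$. For all but finitely many such points, the iterates are distinct and lie in cells. Hence (T2) fails. $\square$

### Proof of Theorem 2

Write a class as $(\sigma,L_0,\dots,L_6,M_0,\dots,M_6)$, with $\sigma\in\{0,1\}$ and the other coordinates in $\{-1,1\}$. Define
$$1-B(a,a')=(1-\gamma)\Big(1+\eta\big(\tfrac14-\sigma\sigma'\big)\Big)\Big(1+\eta\sum_{m=0}^6L_mM'_m\Big),$$
where $\eta>0$ is a small fixed rational for which all entries of $B$ lie in $(0,1/2)$.

Let $H$ be a graph of maximum degree three on $\{1,\dots,T\}$, and let $1\le k\le T$. By adding isolated vertices and adjusting $k$, we may assume that $T$ is even and large. Let $H^+$ be $H$ with an extra vertex 0 adjacent to all others. We use the polynomial representation of sparse sign patterns from Alon, Frankl, and Rödl (1985). Put
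$$f_0(Y)=Y-\tfrac12,\qquad f_i(Y)=\tfrac12-\prod_{j:\,ij\in E(H)}(Y-j)^2\quad(i\ge1).$$
For $i,j\in\{0,\dots,T\}$ we have $|f_i(j)|\ge1/2$. The value is positive exactly when $ij\in E(H)$ or $i=0\ne j$.

Create one type per vertex of $H^+$. Types $1,\dots,T$ have $s=T^6$ objects each, and type 0 has $(k-\frac12)s$. The coarse and fine priors are equal. In type $i$ the class coordinates are independent, $\sigma$ is uniform, $L_m$ has mean $T^{-7}$ times the coefficient of $Y^m$ in $f_i$, and $M_m$ has mean $T^{-7}i^m$. These means are $O(1/T)$, so no unary atom is pruned.

A link from type $i$ to type $j$ has marginal
$$\gamma-(1-\gamma)\,\eta\,T^{-14}f_i(j).\tag{5}$$
Thus the instance is tie-free, and two objects have a pruned link exactly when their types are adjacent in $H^+$.

Call an object *active* if $\sigma=1$. Because $1-B$ factorizes, the $\sigma$ variables are independent of the other coordinates given $\mathbf E$. The weight of an assignment to them is $\rho^e$, where $e$ counts the pruned links between active objects and $\rho=(1-3\eta/4)/(1+\eta/4)<1$. The query asks whether a given object of type 0 is active.

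Call a type *heavy* if it has more than $h=T^4$ active objects. Since $n\le2T^7$, the assignments with two adjacent heavy types have total weight at most $2^n\rho^{h^2}=o(1)$. Let $n(I)$ be the number of objects in a set $I$ of types. The assignments whose heavy set is $I$ have total weight at most
$$2^{n(I)}(n+1)^{h(T+1)}=2^{n(I)+o(s)},$$
and there are $2^{o(s)}$ choices of $I$. For each independent $I$, the assignments active only within $I$ have total weight exactly $2^{n(I)}$.

Suppose $H$ has an independent set of size $k$. The total weight is at least $2^{ks}$, while assignments with type 0 heavy contribute at most $2^{(k-1/2)s+o(s)}$. By symmetry within type 0, the query has probability at most $2h/s+o(1)=o(1)$.

Suppose it has none. The total weight is at least $2^{(k-1/2)s}$, while assignments with type 0 not heavy contribute at most $2^{(k-1)s+o(s)}$. When type 0 is heavy, each object outside it is active with conditional probability at most $\rho^h$. So with probability $1-o(1)$, no object outside type 0 is active. Given this last event, the query is uniform. Its probability is therefore $1/2\pm o(1)$.

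An estimate within $\delta<1/4$ distinguishes the two cases. The instance has $T+1$ coarse types and size polynomial in $T$, which proves both lower bounds. $\square$

### Proof of Proposition 1

Group objects by the vector $(\lfloor 2q\,p_x(a)/\epsilon\rfloor)_a$. There are $O(\epsilon^{-q})$ groups, each of $\ell_1$ diameter at most $\epsilon/2$. For a fixed predicate and ordered pair of groups, the coarse link marginals therefore differ by at most $\epsilon$.

Prune such a block of links exactly when CFPI would prune all of it to the same value, and prune unary atoms as CFPI does. This is an $\epsilon$-margin rule. The dynamic program applies with the groups as labels.

For the lower bound, (5) shows that every coarse marginal in the proof of Theorem 2 is at distance $\Omega(T^{-14})$ from the thresholds. For a small enough constant $c$ and $\epsilon=cT^{-14}$, every $\epsilon$-margin rule produces the same evidence as CFPI on those instances. The claim follows from Theorem 2. $\square$
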